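# Characterizing & Repairing Greedy Data Orderings on Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for sequential gradient methods improve when the prefix sums of the centered gradients are small, and Mohtashami, Stich and Jaggi proposed a greedy rule for making them small. We ask how close this rule comes to the best order on typical data, modeled as $N$ independent Gaussian gradients with covariance $\Sigma$. We first determine the optimum for every $\Sigma$, up to logarithms. In dimension at most $N$ it is $\operatorname{tr}\Sigma^{1/2}$. We then show that the greedy rule can miss it by a polynomial factor, because it lets error accumulate in directions of very small variance. With eigenvalues $j^{-a}$, $a>1$, greedy prefix sums have size $\tilde\Omega(N^{1/(2a)})$, while the optimum is $\tilde\Theta(N^{\max(1-a/2,\,0)})$. Finally, we show that the same rule, run in a regularized $\Sigma^{-1/2}$ metric, attains the optimal average prefix norm up to logarithms for every $\Sigma$.

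## 1 Introduction

Training a model on a dataset amounts to solving

$$f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{i=1}^Nf_i(x)\Big].$$

The usual method, **Random Reshuffling (RR)**, takes one gradient step per function in a fresh random order each epoch. Mohtashami, Stich and Jaggi [1] bound the effect of an arbitrary order through $\sigma_\star$, the largest norm of a prefix sum of the centered gradients. To reduce it they introduce a **greedy order chooser**, which always appends the unused example that makes the next prefix sum shortest.

Their evidence for the chooser is mainly experimental. The known evidence against it consists of specially constructed inputs [4, 5]. This leaves a basic question: *on ordinary random data, does the greedy chooser find an order nearly as good as the best one?*

Independence does not make this question easy. Every step inspects every unused gradient, so no fresh sample ever arrives, and changing one gradient can change the rest of the order.

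We answer the question for Gaussian gradients:

- We determine the value of the best order for every covariance, up to logarithmic factors (Theorem 1).
- We prove a lower bound for the unmodified greedy chooser in each eigendirection (Theorem 2). It shows a polynomial loss on every summable power-law spectrum.
- We show that a change of metric removes the loss for the average prefix norm (Theorem 3), and that this average suffices for convergence (Proposition 4).

## 2 Related Works

Greedy ordering for SGD was proposed in [1] and, concurrently, by Lu, Meng and De Sa [2]. It is a without-replacement form of herding [3]. Chelidze et al. [4] construct inputs on which greedy summation fails. Lu, Guo and De Sa [5] adapt that construction and replace the greedy rule by repeated sign balancing [3, 6]. Czerwiński et al. [7] analyze greedy sign balancing for vectors from a finite set. We know of no average-case analysis of the order chooser.

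For zero-sum vectors in the unit ball, prefix sums of size $O(\sqrt d)$ can be found efficiently when $d\ge\log^7N$ [8], and a recent preprint proves their existence in general [9]. Carrell et al. [10] replace the dimension by an approximate rank. These upper bounds do not identify the optimum for a given covariance. Random vectors have been studied for signings [11] and for online balancing [12], where each new vector is independent of the past.

Several of our ingredients have precedents. Balancing in a reweighted norm goes back to Banaszczyk's theorem for ellipsoids [13], and our metric plays the role of the square-root kernel in kernel thinning [14]. Theorem 1 combines this idea with a first-moment argument of the kind used in [11]. Theorem 3 adapts the drift arguments of online balancing [12] to a shrinking pool. Theorem 2 is the main technical result. Its near-tie estimate is related to winner gaps in smoothed analysis [15], and it uses nearly orthogonal samples as in Gap-Hamming lower bounds [16].

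## 3 Covariance-Dependent Bounds for Orderings

### 3.1 Setup

Fix the point $x$ at which the order is chosen. Write $g_i=\nabla f_i(x)$ and $v_i=g_i-\frac1N\sum_hg_h$.

**Assumption 1 (Gaussian gradients).** The vectors $g_1,\dots,g_N$ are independent Gaussians with a common mean and covariance $\Sigma\ne0$.

**Remark 1.** If $f_i(x)=f_0(x)+\langle\zeta_i,x\rangle$ with i.i.d. Gaussian $\zeta_i$, as in mean estimation, then the $v_i$ do not depend on $x$. Our results then describe every epoch of training.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\lambda_j=0$ for $j>d$. We take coordinates in an eigenbasis and put

$$\sigma^2=\operatorname{tr}\Sigma,\qquad \ell=\lceil\ln N\rceil,\qquad q=\ell^5 .$$

Throughout, $N$ exceeds an absolute constant, and $\lesssim$, $c$, $C$ involve only absolute constants.

For a permutation $r$ of $[N]$, define

$$S_k=\sum_{i\le k}v_{r_i},\qquad \sigma_\star(r)=\max_k\|S_k\|,\qquad \bar\sigma(r)=\frac1N\sum_{k=1}^N\|S_k\| .$$

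Here $\sigma_\star$ is the measure of [1] with $M_\star=0$. Since $\bar\sigma\le\sigma_\star$, lower bounds on $\bar\sigma$ apply to both measures. The greedy order of [1, Algorithm 2] is

$$r_k^{\rm gr}=\operatorname*{arg\,min}_{i\text{ unused}}\|S_{k-1}+v_i\|^2 .$$

Ties have probability zero.

### 3.2 Main Results

The best order is governed by

$$\Gamma:=\sum_{j\le N}\sqrt{\lambda_j}+\Big(N\sum_{j>N}\lambda_j\Big)^{1/2},$$

which equals $\operatorname{tr}\Sigma^{1/2}$ when $d\le N$.

**Theorem 1.** Under Assumption 1,

$$\ell^{-3/2}\,\Gamma\;\lesssim\;\mathbb E\min_r\bar\sigma(r)\;\le\;\mathbb E\min_r\sigma_\star(r)\;\lesssim\;\ell^{3/2}\,\Gamma .$$

The greedy chooser depends on the spectrum differently.

**Theorem 2.** Let Assumption 1 hold with $\lambda_q\ge\sigma^2N^{-10}$, and put $\theta=\lambda_q/\ell^6$. In every coordinate $j$, the prefix sums of the greedy order satisfy

$$\mathbb E\,\frac1N\sum_{k=1}^N|S_{k,j}|\;\gtrsim\;\sqrt{\min(N\lambda_j,\theta)} .$$

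Consequently,

$$\mathbb E\,\sigma_\star(r^{\rm gr})\;\ge\;\mathbb E\,\bar\sigma(r^{\rm gr})\;\gtrsim\;\Big(\sum_j\min(N\lambda_j,\theta)\Big)^{1/2}.$$

The proofs are in Appendices A and B. We first describe what the bounds imply.

### 3.3 Discussion

**Comparison with Random Reshuffling.** Under a random order, coordinate $j$ of a typical prefix sum has size $\sqrt{N\lambda_j}$. Whenever this is below $\sqrt\theta$, Theorem 2 says that the greedy chooser gains at most a constant factor in that coordinate. In all other coordinates the error is at least of order $\sqrt\theta$, however small $\lambda_j$ is.

The intuition is that a weak coordinate affects the choice only when the leading candidates nearly tie. Near-ties are rare, so the coordinate is barely corrected until its error has become large.

**Power-Law Spectra.** Let $\lambda_j=j^{-a}$ for $j\le d$, with $a>1$ fixed and $d\ge N$. Then $\theta=\ell^{-5a-6}$, and the first $N^{1/a}$ coordinates have $N\lambda_j\ge\theta$. Up to logarithmic factors, $\mathbb E\bar\sigma$ is as follows.

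| Order | $1<a<2$ | $a\ge2$ |
|---|---|---|
| Random reshuffling | $N^{1/2}$ | $N^{1/2}$ |
| Greedy chooser | at least $N^{1/(2a)}$ | at least $N^{1/(2a)}$ |
| Best order, and Algorithm 1 below | $N^{1-a/2}$ | $1$ |

Since $\frac1{2a}-(1-\frac a2)=\frac{(a-1)^2}{2a}$, the loss is polynomial for every $a>1$. At $a=2$ it is $\tilde\Omega(N^{1/4})$.

**Negligible Coordinates.** For $\Sigma=I_q$ the greedy chooser has polylogarithmic $\mathbb E\bar\sigma$, by Theorem 3 below. Now append $\lfloor\sqrt N\rfloor$ coordinates of variance $1/N$. Their total variance tends to zero, and they increase $\Gamma$ by at most $1$. They nevertheless raise the greedy value to $\tilde\Omega(N^{1/4})$.

## 4 Finding Near-Optimal Permutations Greedily

### 4.1 Algorithm

Theorem 2 suggests giving weak directions more weight. The right amount corresponds to multiplying the gradients by $\Sigma^{-1/4}$, which is halfway to whitening them.

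> **Algorithm 1: Half-Whitened Greedy Chooser**
>
> 1. Set $A=(\Sigma^{1/2}+\frac\Gamma NI)^{-1}$ and $S_0=0$.
> 2. For $k=1,\dots,N$, let $r_k$ minimize $(S_{k-1}+v_i)^\top A(S_{k-1}+v_i)$ over unused $i$, and set $S_k=S_{k-1}+v_{r_k}$.
> 3. Return $r$.

**Theorem 3.** Under Assumption 1, Algorithm 1 returns an order with $\mathbb E\,\bar\sigma(r)\lesssim\ell^2\,\Gamma$.

By Theorem 1, this is optimal up to logarithms for every covariance. The proof is in Appendix C. For isotropic data, $A$ is a multiple of the identity, so the original chooser is already near-optimal.

**Remark 2.** Full whitening, $A=\Sigma^{-1}$ for invertible $\Sigma$, overcorrects. The whitened prefix sums then have rotation-invariant laws, and by Theorem 1 their mean norm is $\gtrsim\ell^{-3/2}\sqrt{d\min(d,N)}$. Each whitened coordinate therefore has mean absolute value $\gtrsim\ell^{-3/2}\sqrt{\min(d,N)}$. This gives $\mathbb E\bar\sigma\gtrsim\ell^{-3/2}\sigma\sqrt{\min(d,N)}$, which for $d\ge N$ is the RR value up to logarithms.

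### 4.2 Effect on Convergence

Theorem 3 controls the average prefix norm. For exact gradients, the convergence bound of [1] holds with this average in place of the maximum.

**Proposition 4.** Let every $f_i$ be $L$-smooth and let the step size satisfy $\gamma\le1/(4LN)$. Suppose epoch $t$ starts at $x_t$ and uses a permutation with $\bar\sigma\le B$ at $x_t$. With $F_0=f(x_0)-f^\star$,

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{3F_0}{\gamma NT}+4\gamma^2L^2B^2 .$$

Tuning $\gamma$ gives $O\big(LF_0/T+(BLF_0/(NT))^{2/3}\big)$. The proof is in Appendix D. At high accuracy, the number of epochs this bound requires is proportional to $B$. Our lower bounds concern the ordering measures, and we do not claim them for the optimization error itself.

## 5 Future Work

We have not proved an upper bound matching Theorem 2, so the original chooser may be worse than our bound shows. We also do not know whether Algorithm 1 is near-optimal for $\sigma_\star$. The order that attains the bound on $\sigma_\star$ in Theorem 1 comes from repeated sign balancing. Finally, Algorithm 1 takes $\Sigma$ as given, and cheap estimates of the metric remain to be analyzed and tested in training.

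## 6 Conclusion

On Gaussian gradients, the best order is determined, up to logarithms, by the square roots of the covariance eigenvalues. The Euclidean greedy chooser misses this value polynomially on power-law spectra because it neglects weak directions. After half-whitening, the same rule has a near-optimal average prefix norm for every covariance.

## A Proof of Theorem 1

We use three known facts.

- **(F1)** [17, Lemma 1] For independent standard normal $\zeta_j$ and weights $\mu_j\ge0$ with sum $U>0$,
$$\mathbb P\Big(\sum_j\mu_j\zeta_j^2\le U/2\Big)\le\exp\Big(-\frac{U^2}{16\sum_j\mu_j^2}\Big).$$
- **(F2)** Centered Gaussian vectors $u_1,\dots,u_N$ with $\mathbb E\|u_i\|^2\le s$ satisfy $\mathbb E\max_i\|u_i\|^2\lesssim\ell s$. This follows from Gaussian concentration and a union bound.
- **(F3)** [6, Theorem 1.1] with [3, Theorem 10]; see also [5]. Any $N$ zero-sum vectors in the Euclidean unit ball of $\mathbb R^m$ have an order in which every coordinate of every prefix sum is $O(\log(Nm))$.

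**Lower bound.** Put $\Phi=\mathbb E\min_r\bar\sigma(r)$ and $U_m=\sum_j\min(\lambda_j,\lambda_m)$. We claim that

$$\Phi\gtrsim\sqrt{mU_m/\ell}\qquad(1\le m\le N).\tag{1}$$

Since $\|v_{r_k}\|\le\|S_k\|+\|S_{k-1}\|$, we have $\Phi\ge\frac12\mathbb E\|v_1\|\gtrsim\sigma$. This proves (1) for $m<32\ell$.

For larger $m$ with $\lambda_m>0$, let $k=\lfloor m/(32\ell)\rfloor$. For a fixed set $I$ of size $k$, the sum $\sum_{i\in I}v_i$ is centered Gaussian with covariance $k(1-k/N)\Sigma\succeq\frac k2\Sigma$. Apply (F1) with $\mu_j=\min(\lambda_j,\lambda_m)$. Since $\sum_j\mu_j^2\le\lambda_mU_m$ and $U_m\ge m\lambda_m$,

$$\mathbb P\Big(\Big\|\sum_{i\in I}v_i\Big\|^2\le kU_m/4\Big)\le e^{-m/16}\le N^{-2k}.$$

With probability at least $1/2$, no set of size $k$ satisfies this inequality. In that case every order has $\|S_t\|+\|S_{t+k}\|\ge\frac12\sqrt{kU_m}$ for $0\le t\le N-k$. Summing over $t$ proves (1).

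From (1) we get $\sqrt{\lambda_m}\lesssim\sqrt\ell\,\Phi/m$ for $m\le N$, and $(N\sum_{j>N}\lambda_j)^{1/2}\lesssim\sqrt\ell\,\Phi$. Adding these gives $\Gamma\lesssim\ell^{3/2}\Phi$.

**Upper bound.** The matrix $A$ of Algorithm 1 satisfies

$$\operatorname{tr}(A\Sigma)\le\sum_{j\le N}\sqrt{\lambda_j}+\frac N\Gamma\sum_{j>N}\lambda_j\le\Gamma.\tag{2}$$

Let $u_i=A^{1/2}v_i$. Keep the first $\min(d,N)$ coordinates, and express the remaining parts of the $u_i$ in an orthonormal basis of their span. This uses at most $2N$ coordinates. By (F3), some order keeps every coordinate of every prefix sum of the $u_i$ below $H=C\ell\max_i\|u_i\|$ in absolute value. For that order,

$$\|S_k\|^2\le H^2\Big[\sum_{j\le N}\Big(\sqrt{\lambda_j}+\frac\Gamma N\Big)+N\Big(\sqrt{\lambda_N}+\frac\Gamma N\Big)\Big]\le4\Gamma H^2 .$$

By (F2) and (2), $\mathbb EH\lesssim\ell^{3/2}\sqrt\Gamma$. ∎

## B Proof of Theorem 2

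We first show that a random linear perturbation prevents a distribution from piling up at its upper edge. We then apply this to the greedy chooser, with the previously chosen gradient as the perturbation. That gradient was itself selected by the algorithm, so the failure probability must be smaller than every power of $N$.

**Lemma 5.** Let $\omega\sim\mathcal N(0,I_q)$ and $o\in[-\infty,\infty)$ have any joint law, and let $N^{-2}\le\varepsilon\le\ell^{-2}$. For $\xi\in\mathbb R^q$ put

$$X(\xi)=\mathbb P\big(|o+\langle\xi,\omega\rangle|\le\varepsilon\big),\qquad Y(\xi)=\mathbb P\big(o+\langle\xi,\omega\rangle>\varepsilon\big).$$

Then $X(\xi)\le\ell^2\varepsilon\,(Y(\xi)+N^{-2})$ outside a set of standard Gaussian measure at most $(C/\ell)^\ell$.

*Proof.* Let $\nu$ be the standard Gaussian measure on $\mathbb R^q$. The set $\|\xi\|>2\sqrt q$ has measure at most $e^{-cq}$, and we discard it. For each $\xi$, some power of two $M\in[1,2N^2]$ satisfies $1/M\le Y(\xi)+N^{-2}\le2/M$. There are $O(\ell)$ such powers, so it suffices to bound the measure of

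$$\mathcal B=\{\xi:\ \|\xi\|\le2\sqrt q,\ \ MY(\xi)\le2,\ \ MX(\xi)\ge\ell^2\varepsilon\}$$

for a fixed $M$.

Draw a Poisson$(M)$ number of independent copies $(\omega_i,o_i)$, and call $o_i+\langle\xi,\omega_i\rangle$ the score of $i$. Let $E(\xi)$ be the event that no score exceeds $\varepsilon$ and at least $\ell$ scores lie in $[-\varepsilon,\varepsilon]$. The two counts are independent Poisson variables, and $\ell^2\varepsilon\le1$. Hence

$$\mathbb P(E(\xi))\ge e^{-3}\frac{(\ell^2\varepsilon)^\ell}{\ell!}\ge e^{-3}(\ell\varepsilon)^\ell\qquad(\xi\in\mathcal B).\tag{3}$$

Call the sample *regular* if $\|\omega_i\|^2\ge q/2$ for all $i$ and $|\langle\omega_i,\omega_{i'}\rangle|\le q/(32\ell)$ for all $i\ne i'$. Gaussian tail bounds show that regularity fails with probability at most $CM^2e^{-cq/\ell^2}\le e^{-c'\ell^3}$.

Fix a regular sample. For a set $I$ of $\ell$ sample points, let $G_I$ be the set of $\xi$ with $\|\xi\|\le2\sqrt q$ for which no score exceeds $\varepsilon$ and all scores in $I$ are at least $-\varepsilon$. For each $s\in([1,2]\cap3\varepsilon\mathbb Z)^I$, choose

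$$y_{I,s}=\sum_{i\in I}\alpha_i\omega_i\quad\text{with}\quad\langle y_{I,s},\omega_i\rangle=s_i\ \ (i\in I).$$

The Gram matrix is diagonally dominant, so a solution exists with $|\alpha_i|\le2/(q/2-q/32)\le5/q$. Therefore

$$\|y_{I,s}\|^2=\sum_{i\in I}\alpha_is_i\le\frac{10\ell}q,\qquad|\langle y_{I,s},\omega_{i'}\rangle|<\frac16\quad(i'\notin I).$$

On $G_I+y_{I,s}$, the scores above $1/2$ are exactly those in $I$, and they lie within $\varepsilon$ of the $s_i$. These translates are therefore disjoint over all pairs $(I,s)$.

Each translation multiplies the Gaussian density on $G_I$ by at least $\exp(-2\sqrt{10\ell}-1)\ge e^{-\ell}$. There are at least $(4\varepsilon)^{-\ell}$ choices of $s$. It follows that $\sum_I\nu(G_I)\le(4e\varepsilon)^\ell$.

Integrating (3) over $\mathcal B$ and applying Fubini's theorem gives

$$\nu(\mathcal B)\,e^{-3}(\ell\varepsilon)^\ell\le(4e\varepsilon)^\ell+e^{-c'\ell^3}.$$

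Since $\varepsilon^\ell\ge e^{-2\ell^2}$, the lemma follows. ∎

**Removing a pair.** Because of centering, we cannot vary one $v_i$ while holding the others fixed. We can, however, vary the difference of two. Write

$$v_1=p+w,\qquad v_2=p-w,\qquad\mathcal F=\sigma(p,v_3,\dots,v_N).$$

Then $w=(g_1-g_2)/2\sim\mathcal N(0,\Sigma/2)$ is independent of $\mathcal F$. We write $\mathbb P_w$ for probability over $w$ alone.

Run the greedy rule on $v_3,\dots,v_N$ without recentering, and let $\tilde S_0,\dots,\tilde S_{N-2}$ be the prefix sums of this *reduced run*. Let $\tau$ be the first step at which the true run picks $v_1$ or $v_2$, and write the picked vector as $p+\varsigma w$ with $\varsigma=\pm1$. The two runs agree before step $\tau$. Define the $\mathcal F$-measurable quantities

$$u_t=\tilde S_{t-1}+p\quad(t\le N-1),\qquad b_t=\|\tilde S_t\|^2-\|u_t\|^2\quad(t\le N-2),$$

and put

$$K_t=\{w:\ 2|\langle u_s,w\rangle|\le\|w\|^2-b_s\ \text{ for all }s<t\},$$

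$$m_t^\pm(w)=\mp2\langle u_t,w\rangle-(\|w\|^2-b_t)_+ .$$

The vector $p\pm w$ wins step $t$ if $\|u_t\pm w\|$ is smaller than both $\|\tilde S_t\|$ and $\|u_t\mp w\|$. So for $t\le N-2$, up to null sets,

$$\{\tau=t,\ \varsigma=\pm1\}=\{w\in K_t,\ m_t^\pm(w)>0\}.\tag{4}$$

Define the *margin* as $m=m_\tau^\varsigma(w)$, with $m=0$ if $\tau=N-1$.

**Lemma 6.** Under the hypotheses of Theorem 2, any $\mathcal F$-measurable $\eta_1,\dots,\eta_{N-1}\ge0$ satisfy

$$\mathbb P(m\le\eta_\tau)\lesssim\frac{\ell^2}{\lambda_q}\,\mathbb E\eta_\tau+\frac1N .$$

*Proof.* By exchangeability, $\mathbb P(\tau\in\{1,N-1\})\le3/N$. We show that with probability $1-O(1/N)$, for all $2\le t\le N-2$ and all $\eta\ge0$,

$$\mathbb P_w(K_t,\ 0<m_t^+\le\eta)\lesssim\ell^2\Big(\frac\eta{\lambda_q}+N^{-2}\Big)\mathbb P_w(K_t,\ m_t^+>0)+N^{-2}.\tag{5}$$

The same bound then holds for $m_t^-$, by the symmetry $w\mapsto-w$. Taking $\eta=\eta_t$, summing over $t$ and using (4) proves the lemma.

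*Step 1: isolating the previous winner.* Fix $t$ and distinct $i,i'\ge3$. Write $v_i=p'+x$ and $v_{i'}=p'-x$. Let $\mathcal G$ be generated by $p$, $p'$ and the other $N-4$ vectors. Then $w$, $x$ and $\mathcal G$ are independent, and $x\sim\mathcal N(0,\Sigma/2)$.

Define $\hat u_s$ for $s\le t-1$ and $\hat b_s$ for $s\le t-2$ in the same way as $u_s$ and $b_s$, but from the greedy run on those $N-4$ vectors. They are $\mathcal G$-measurable. For fixed reals $\beta',\beta$, let $\hat K$ be the set $K_t$ built from these quantities, with $\beta'$ in place of $b_{t-1}$. Let

$$\hat m(w)=-2\langle\hat u_{t-1}+p'+x,\ w\rangle-(\|w\|^2-\beta)_+ .$$

Since $\lambda_q\le\lambda_j$ for $j\le q$, we may write

$$x=x'-\sum_{j\le q}\frac{\lambda_q}{\sqrt{2\lambda_j}}\,\xi_je_j,$$

where $\xi\sim\mathcal N(0,I_q)$ is independent of $(x',w,\mathcal G)$. Put $\omega_j=\sqrt{2/\lambda_j}\,w_j$ for $j\le q$. Then $\omega$ is standard Gaussian, and

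$$\hat m(w)=\lambda_q\big(o+\langle\xi,\omega\rangle\big),$$

where $o$ depends only on $(w,x',\mathcal G)$. Set $o=-\infty$ for $w\notin\hat K$. Applying Lemma 5 conditionally on $(x',\mathcal G)$ gives

$$\mathbb P_w(\hat K,\ |\hat m|\le\varepsilon\lambda_q)\le\ell^2\varepsilon\,\mathbb P_w(\hat K,\ \hat m>\varepsilon\lambda_q)+N^{-2},\tag{6}$$

except with probability $(C/\ell)^\ell$.

*Step 2: a union bound.* Let $h=\lambda_qN^{-4}$. Consider all $t,i,i'$, all powers of two $\varepsilon\in[N^{-2},\ell^{-2}]$, and all $\beta,\beta'\in h\mathbb Z$ of absolute value at most $2N^4\sigma^2$. Since $\lambda_q\ge\sigma^2N^{-10}$, there are $N^{O(1)}$ choices. So (6) holds for all of them with probability $1-O(1/N)$. By Markov's inequality, with probability $1-N^{-2}$ we also have $|b_t|\le N\sum_i\|v_i\|^2\le N^4\sigma^2$ for all $t$.

*Step 3: returning to the reduced run.* Work on these two events. Given $t$ and $\eta$, let $\varepsilon$ be the least power of two with $\varepsilon\ge\eta/\lambda_q+N^{-2}$. If $\varepsilon>\ell^{-2}$, then (5) is trivial.

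Otherwise, let $i$ be the index picked at step $t-1$ of the reduced run, and let $i'$ be the index picked last. Deleting these two does not affect the first $t-2$ steps. Hence $\hat u_s=u_s$ for $s\le t-1$, $\hat b_s=b_s$ for $s\le t-2$, and $u_t=\hat u_{t-1}+p'+x$.

Round $b_{t-1}$ and $b_t$ up to grid points $\beta'$ and $\beta$. Then $\hat K\subseteq K_t$ and $|\hat m-m_t^+|\le h$. Also,

$$\mathbb P_w(K_t\setminus\hat K)\lesssim\sqrt{h/\lambda_q}=N^{-2}.$$

Indeed, on this set one of $\|w\|^2\pm2\langle u_{t-1},w\rangle$ lies in a fixed interval of length $h$. Given the other coordinates, this confines $w_q$ to a set of length $O(\sqrt h)$.

Finally, $\eta+h\le\varepsilon\lambda_q$. So $0<m_t^+\le\eta$ implies $|\hat m|\le\varepsilon\lambda_q$, and $\hat m>\varepsilon\lambda_q$ implies $m_t^+>0$. Thus (6) yields (5). ∎

**Proof of Theorem 2.** Fix $j$ with $\lambda:=\lambda_j>0$. Let $z_t=S_{t,j}$ and $y_t=z_t-z_{t-1}$ along the greedy order, and let $n_t=N-t+1$. Put

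$$\mu=\mathbb E\frac1N\sum_t|z_t|,\qquad R=10\mu+\ell\sqrt\lambda .$$

Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative is $z$ clipped to $[-2R,2R]$. Define

$$\Delta_t=\psi(z_t)-\psi(z_{t-1})-\psi'(z_{t-1})y_t\ge0,\qquad Q=\sum_{t<s}\psi'(z_{t-1})(y_t-y_s).$$

Since $\sum_{s\ge t}y_s=-z_{t-1}$, we have $n_ty_t=\sum_{s>t}(y_t-y_s)-z_{t-1}$. Summation by parts gives

$$\sum_tn_t\Delta_t=\sum_t\psi(z_t)+\sum_t\psi'(z_{t-1})z_{t-1}-Q\le4R\sum_t|z_t|-Q.\tag{7}$$

*The left side of (7) is large.* In expectation, at most $N/10$ steps have $|z_{t-1}|>R$. The $y_t$ are a rearrangement of $N$ variables with law $\mathcal N(0,(1-1/N)\lambda)$. So in expectation at most $N/10$ steps have $|y_t|\notin[\sqrt\lambda/10,R]$. Every other step has $\Delta_t=y_t^2/2\ge\lambda/200$. At least $N/2$ steps have $n_t\ge N/2$, and therefore

$$\mathbb E\sum_tn_t\Delta_t\gtrsim N^2\lambda.\tag{8}$$

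*The mean of $Q$ is small.* The sum $Q$ has one term for each pair of examples. By exchangeability,

$$\mathbb EQ=\binom N2\,\mathbb E\big[2\varsigma w_j\,\psi'(\tilde S_{\tau-1,j})\big].$$

Let $w^*$ be $w$ with its $j$-th coordinate negated. This reflection preserves the conditional law given $\mathcal F$. Let $\mathcal E$ be the event that $w$ and $w^*$ produce different values of $(\tau,\varsigma)$. The event is invariant under the reflection, and outside it the integrand changes sign. Hence

$$|\mathbb EQ|\le2N^2R\,\mathbb E\big[|w_j|\mathbf 1_{\mathcal E}\big]\lesssim N^2R\,\ell\sqrt\lambda\,\Big(\mathbb P\big(\mathcal E,\ |w_j|\le\ell\sqrt\lambda\big)+\frac1N\Big).$$

By symmetry, at the cost of a factor two we may restrict this probability to $\tau(w)\le\tau(w^*)$. The reflection changes $m_t^\pm$ by at most $\eta_t:=4\ell\sqrt\lambda\,|u_{t,j}|$. If $m>\eta_\tau$, then (4) shows that $w^*$ gives the same outcome as $w$. The restricted event therefore implies $m\le\eta_\tau$.

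Averaging over pairs once more,

$$\mathbb E|z_{\tau-1}|=\binom N2^{-1}\sum_t(N-t)\,\mathbb E|z_{t-1}|\le2\mu .$$

So $\mathbb E|u_{\tau,j}|\le2\mu+\sqrt\lambda\le R$. Lemma 6 and $\ell\sqrt\lambda\le R$ now give

$$|\mathbb EQ|\lesssim N^2R^2\Big(\frac{\ell^4\lambda}{\lambda_q}+\frac1N\Big).\tag{9}$$

*Conclusion.* Combining (7), (8) and (9),

$$R^2\gtrsim\min(N\lambda,\ \lambda_q/\ell^4).$$

If $10\mu\ge\ell\sqrt\lambda$, then $R\le20\mu$ and the claim follows.

Otherwise $R^2\le4\ell^2\lambda$, which for large $N$ forces $\lambda\gtrsim\lambda_q/\ell^6=\theta$. In this case $|y_t|\le|z_t|+|z_{t-1}|$ gives $\mu\gtrsim\sqrt\lambda\gtrsim\sqrt\theta$.

This proves the bound in each coordinate. By convexity, $\mathbb E\bar\sigma$ is at least the Euclidean norm of the vector $\big(\mathbb E\frac1N\sum_k|S_{k,j}|\big)_j$, which gives the second statement. ∎

## C Proof of Theorem 3

**Lemma 7.** Under Assumption 1, let $V=\max_i\|v_i\|$. The Euclidean greedy order satisfies $\|S_k\|^2\le NV^2$ for all $k$, and

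$$\mathbb E\,\frac1N\sum_k\|\Sigma^{1/2}S_k\|\lesssim\ell^2\sigma^2 .$$

*Proof.* The unused vectors sum to $-S_{t-1}$, so one of them has nonpositive inner product with $S_{t-1}$. Hence $\|S_t\|^2\le\|S_{t-1}\|^2+V^2$, which proves the first claim.

Fix a set $I$ of size $n>\ell$. Put $S=-\sum_{i\in I}v_i$, and let $\bar g_I$ be the mean of the $g_i$ over $I$. The deviations $v_i+S/n=g_i-\bar g_I$ for $i\in I$ are jointly independent of $S$. Given $S$, their inner products with $S$ have the law of $\|\Sigma^{1/2}S\|(\zeta_i-\bar\zeta)$, where the $\zeta_i$ are independent standard normals.

Any $n-1$ of the variables $\zeta_i-\bar\zeta$ have joint density at most $\sqrt n\,(2\pi)^{-(n-1)/2}\le1$. By the volume formula for the cross-polytope,

$$\mathbb P\Big(\frac1n\sum_{i\in I}|\zeta_i-\bar\zeta|\le\delta\Big)\le\frac{(2n\delta)^{n-1}}{(n-1)!}\le e^n(2\delta)^{n-1}.$$

Take $\delta=\kappa n/N$ with $\kappa=e^{-13}$, and sum over the at most $(eN/n)^n$ sets of each size. With probability at least $1-N^{-7}$, every set $I$ of size $n>\ell$ satisfies

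$$\frac1n\sum_{i\in I}|\langle S,v_i+S/n\rangle|\ge\frac{\kappa n}N\|\Sigma^{1/2}S\|.\tag{10}$$

Apply (10) to the set of $n=N-t+1$ vectors unused before step $t$. The inner products in (10) sum to zero, so the smallest is at most minus half their mean absolute value. The greedy choice is at least as good as this candidate, so

$$\|S_t\|^2\le\Big(1-\frac2n\Big)\|S_{t-1}\|^2-\frac{\kappa n}N\|\Sigma^{1/2}S_{t-1}\|+V^2 .$$

Dividing by $n-1$ and rearranging,

$$\frac\kappa N\|\Sigma^{1/2}S_{t-1}\|\le\frac{\|S_{t-1}\|^2}n-\frac{\|S_t\|^2}{n-1}+\frac{V^2}{n-1}.$$

Summed over the steps with $n>\ell$, the right side telescopes to $O(\ell V^2)$. Each of the last $\ell$ steps has $\|\Sigma^{1/2}S_{t-1}\|\le\sigma\ell V$. If (10) fails, every term is still at most $\sigma\sqrt NV$. Taking expectations with (F2), and using Cauchy–Schwarz on the failure event, proves the second claim. ∎

**Proof of Theorem 3.** Algorithm 1 is the Euclidean greedy rule applied to the vectors $A^{1/2}g_i$. They have covariance $\Sigma'=A\Sigma$, whose trace is at most $\Gamma$ by (2). Their centered prefix sums are $S_k'=A^{1/2}S_k$. Since $S_k=(\Sigma^{1/2}+\frac\Gamma NI)AS_k$ and $\|A\|\le N/\Gamma$,

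$$\|S_k\|\le\|\Sigma'^{1/2}S_k'\|+\sqrt{\Gamma/N}\,\|S_k'\| .$$

Average over $k$ and take expectations. By Lemma 7 and (F2), the two terms contribute $O(\ell^2\Gamma)$ and $O(\sqrt\ell\,\Gamma)$. ∎

## D Proof of Proposition 4

Consider one epoch with iterates $x^0=x,\dots,x^N$. Put $G=\|\nabla f(x)\|$ and $W=\sum_{k<N}\|x^k-x\|$. By smoothness,

$$\|x^k-x\|\le\gamma kG+\gamma\|S_k\|+\gamma LW .$$

Summing over $k<N$ and using $\gamma LN\le1/4$ gives $W\le\frac43\gamma N(NG/2+B)$. Hence $x^N=x-\gamma N(\nabla f(x)+e)$ with

$$\|e\|\le\frac{LW}N\le\frac G6+\frac43\gamma LB .$$

The descent lemma now yields

$$f(x^N)\le f(x)-\frac{\gamma N}2\big(G^2-\|e\|^2\big)\le f(x)-\frac{\gamma N}2\Big(\frac{17}{18}G^2-\frac{32}9\gamma^2L^2B^2\Big).$$

Summing over the $T$ epochs proves the claim. ∎
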